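# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM IN MIXED (ANISOTROPIC) LEBESGUE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_{\vec p}$ be a separable mixed Lebesgue space with $1\le p_k<\infty$ and $\overline p=\max_k p_k\ge2$. A theorem of Ostrovsky and Sirota asserts that a centered random field $\xi$ satisfies the Central Limit Theorem (CLT) in $L_{\vec p}$ if $[\mathbf E|\xi(x)|^{\overline p}]^{1/\overline p}\in L_{\vec p}$. We prove it by rounding $x$ to the nearest of finitely many points, without any compactness argument. We also prove their moment estimate.

## 1. Notations. Statement of problem.

**1.** Let $(X_k,A_k,\mu_k)$, $k=1,\dots,l$, be spaces with separable $\sigma$-finite measures, and let $(X,A,\mu)$ be their product. Fix $p_k\in[1,\infty)$ and put $\overline p=\max_kp_k$. The space $B=L_{\vec p}$ of Benedek and Panzone [1] is the separable Banach space with norm

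$$
\|f\|=\Big(\int_{X_l}\cdots\Big(\int_{X_1}|f|^{p_1}\,d\mu_1\Big)^{p_2/p_1}\cdots d\mu_l\Big)^{1/p_l}.
$$

For a real random variable $\zeta$ we write $|\zeta|_r=(\mathbf E|\zeta|^r)^{1/r}$.

**2.** A *field* is a jointly measurable real function $\xi(x)=\xi(x,\omega)$ on $X\times\Omega$. If almost all its paths lie in $B$, it is a random vector in $B$, because $B$ is separable and each $\|\xi-f\|$ is measurable.

A field is *centered* if $\mathbf E\xi(x)=0$ for almost all $x$. When $\mathbf E\|\xi\|<\infty$, this is equivalent to $\mathbf E(\xi,b)=0$ for all $b\in B^*$. Indeed, the Bochner mean of $\xi$ equals $x\mapsto\mathbf E\xi(x)$, since by Fubini's theorem the two have the same integral over every measurable subset of a box of finite measure.

Let $\xi_1,\xi_2,\dots$ be independent copies of a centered field $\xi$, and put

$$
S_n(x)=n^{-1/2}\sum_{k=1}^n\xi_k(x).
$$

**Definition 1.1.** *We write $\xi\in CLT(B)$ if $S_n$ converges in law in $B$ to a $B$-valued random vector $S$ such that $(S,b)\sim N(0,\mathbf E(\xi,b)^2)$ for every $b\in B^*$.*

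**3. Earlier proofs.** Our subject is the main result of Ostrovsky and Sirota [10, Theorems 3.1 and 3.2]. Their argument quotes the permutation inequality, Rosenthal's inequality, a theorem placing $\xi$ in the range of a compact operator, and Prokhorov's criterion. It is reused for Besov spaces in [11]. In the mixed case one of its steps is unjustified; see Section 4.A.

The type 2 theorem of Hoffmann-Jørgensen and Pisier [8] does not apply directly, because $B$ may contain $\ell_1$. The general method behind it [9, Chapter 10] approximates the *values* of $\xi$ by finite-dimensional vectors, deduces tightness, and extracts a limit by Prokhorov's theorem. See also Giné and Zinn [6] for the CLT in special Banach spaces. Grinblat [7] and Cremers and Kadelka [5] pass from finite-dimensional distributions to convergence in ordinary $L_p$ when the limit process is given.

**4. The present proof.** We approximate the *argument* of $\xi$. Each $x$ is replaced by the nearest of finitely many nodes in the distance $|\xi(x)-\xi(y)|_r$. One node is an extra point at which the field vanishes. The rounding error is then at most $|\xi(x)|_r$, so the hypothesis of the theorem is exactly what dominated convergence requires. The same error bound constructs the Gaussian limit.

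This dispenses with compact operators, tightness, Prokhorov's theorem, type and cotype. The two inequalities we need are proved below in a few lines each. Besides basic integration theory, we use only:

- the CLT in $\mathbb R^N$;
- the existence of a Gaussian sequence with a given covariance;
- the fact that convergence in law can be tested on bounded Lipschitz functions.

**5. Borrowed ideas.** Nearest-point maps are familiar from chaining and from the usual proof of Pettis' measurability theorem. The final three-term comparison is the one in [3, Theorem 4.2]. Lemma 2.1 is a known inequality (see Rio [12]), and its proof is a computation of the kind used in Stein's method, cf. [4]. Lemma 3.1 is classical, and Theorem 3.2 is deduced from it as in [10]. What is offered here is the combination of these devices into a direct proof of Theorem 3.1.

## 2. Ordinary Lebesgue–Riesz spaces. A numerical inequality.

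As in [10], let $K_R(r)$ be the least constant such that

$$
\Big|n^{-1/2}\sum_{k=1}^n\zeta_k\Big|_r\le K_R(r)\,|\zeta_1|_r \tag{2.1}
$$

for all $n$ and all centered i.i.d. real variables $\zeta_k\in L_r(\Omega)$.

**Lemma 2.1.** *If $2\le r<\infty$, then $K_R(r)\le\sqrt{r-1}$.*

**Proof.** Put $T_n=\zeta_1+\dots+\zeta_n$, $T_0=0$ and $\psi(u)=|u|^{r-2}u$. By symmetry $\mathbf E\,\zeta_k\psi(T_n)$ does not depend on $k\le n$, and by independence $\mathbf E\,\zeta_n\psi(T_{n-1})=0$. Hence

$$
\begin{aligned}
|T_n|_r^r&=n\,\mathbf E\,\zeta_n\big[\psi(T_n)-\psi(T_{n-1})\big]\\
&=n(r-1)\int_0^1\mathbf E\,\zeta_n^2\,\big|(1-t)T_{n-1}+tT_n\big|^{r-2}\,dt\\
&\le n(r-1)\,|\zeta_1|_r^2\,|T_n|_r^{r-2}.
\end{aligned}
$$

The last line uses Hölder's inequality and the bound $|T_{n-1}|_r\le|T_n|_r$, which follows from Jensen's inequality. If $|T_n|_r>0$, divide by $|T_n|_r^{r-2}$; otherwise there is nothing to prove. $\square$

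## 3. Mixed Lebesgue–Riesz spaces. Main results.

Let $\xi$ be a centered field, let $\max(2,\overline p)\le r<\infty$, and put $\sigma(x)=|\xi(x)|_r$.

**Theorem 3.1.** *If $\sigma\in L_{\vec p}$, then $\xi\in CLT(L_{\vec p})$.*

**Theorem 3.2.** *If $\sigma\in L_{\vec p}$, then*

$$
\sup_n\big(\mathbf E\|S_n\|^r\big)^{1/r}\le K_R(r)\,\|\sigma\|\le\sqrt{r-1}\,\|\sigma\|.
$$

In [10] it is assumed that $\overline p\ge2$. Theorem 3.1 of that paper is the case $r=\overline p$, and its Theorem 3.2 is the case $r=m\overline p$, $m\ge1$. Taking $l=1$ gives the ordinary spaces $L_p$.

**Proofs.**

**1. Auxiliary fact.**

**Lemma 3.1.** *Let $\overline p\le r<\infty$ and $g\in L_{\vec p}$. If a field $\eta$ satisfies $|\eta(x)|_r\le g(x)$ for almost all $x$, then*

$$
\mathbf E\|\eta\|\le\big(\mathbf E\|\eta\|^r\big)^{1/r}\le\|g\|.
$$

**Proof.** Put $\eta_0=|\eta|$ and $\eta_k=(\int\eta_{k-1}^{p_k}\,d\mu_k)^{1/p_k}$, so that $\eta_l=\|\eta\|$. Since $r/p_k\ge1$, Minkowski's integral inequality gives

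$$
|\eta_k|_r=\Big|\int\eta_{k-1}^{p_k}\,d\mu_k\Big|_{r/p_k}^{1/p_k}\le\Big(\int|\eta_{k-1}|_r^{p_k}\,d\mu_k\Big)^{1/p_k}.
$$

Apply this for $k=l,\dots,1$. $\square$

**2. Proof of Theorem 3.2.** Redefine $\xi$ and its copies as zero on the null set of those $x$ for which $\sigma(x)=\infty$ or $\mathbf E\xi(x)\neq0$. We keep this convention below. By (2.1), $|S_n(x)|_r\le K_R(r)\sigma(x)$ for every $x$. Now apply Lemmas 3.1 and 2.1. $\square$

**3. Proof of Theorem 3.1.** Add to $X$ a point $z_0$ at which $\xi$ and all $\xi_k$ vanish. Put $d(x,y)=|\xi(x)-\xi(y)|_r$ and $K=\sqrt{r-1}$. By Lemma 2.1,

$$
|S_n(x)-S_n(y)|_r\le K\,d(x,y),\qquad x,y\in X\cup\{z_0\}. \tag{3.1}
$$

*Step 1: rounding.* The pseudometric $d$ is separable. Indeed, $\xi$ is measurable with respect to a $\sigma$-algebra generated by countably many rectangles. So all the variables $\xi(x)$ lie in the space $L_r$ of one countably generated $\sigma$-algebra on $\Omega$, and that space is separable.

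Choose a $d$-dense sequence $z_1,z_2,\dots$ in $X$. Let $\pi_N(x)$ be the point of $z_0,\dots,z_N$ nearest to $x$, with ties going to the smallest index. The functions $d(\cdot,z_j)$ are measurable, hence so are the cells $D_{N,j}\subset X$ on which the index $j$ is chosen.

Put $\delta_N(x)=d(x,\pi_Nx)$. Then $\delta_N\downarrow0$ pointwise and $\delta_N\le d(\cdot,z_0)=\sigma$. Dominated convergence, applied in each of the $l$ variables in turn, gives

$$
\varepsilon_N:=\|\delta_N\|\to0 .
$$

By (3.1) and Lemma 3.1,

$$
\sup_n\mathbf E\|S_n-S_n\circ\pi_N\|\le K\varepsilon_N. \tag{3.2}
$$

*Step 2: the rounded sums converge.* If $j\ge1$ and $x\in D_{N,j}$, then $d(x,z_j)<d(x,z_0)=\sigma(x)$. The triangle inequality gives $0<\sigma(z_j)\le2\sigma(x)$. So the indicator of a nonempty cell with $j\ge1$ is at most $2\sigma/\sigma(z_j)$, and it belongs to $B$. Therefore

$$
S_n\circ\pi_N=\sum_{j=1}^NS_n(z_j)\,\mathbf 1_{D_{N,j}}
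$$

is the image of $(S_n(z_1),\dots,S_n(z_N))$ under a fixed linear map $\mathbb R^N\to B$.

Let $G(z_0)=0,G(z_1),G(z_2),\dots$ be a centered Gaussian sequence with covariances $\mathbf E\,\xi(z_i)\xi(z_j)$. By the CLT in $\mathbb R^N$, for each $N$,

$$
S_n\circ\pi_N\to G\circ\pi_N\quad\text{in law in }B\text{ as }n\to\infty. \tag{3.3}
$$

*Step 3: the limit.* By Fatou's lemma for convergence in law, (3.1) yields $|G(z_i)-G(z_j)|_r\le Kd(z_i,z_j)$. For $M\ge N$ we have $d(\pi_Mx,\pi_Nx)\le2\delta_N(x)$, so Lemma 3.1 gives

$$
\mathbf E\|G\circ\pi_M-G\circ\pi_N\|\le2K\varepsilon_N .
$$

The space of integrable $B$-valued random vectors is complete. Hence there is a random vector $S$ in $B$ with

$$
\mathbf E\|S-G\circ\pi_N\|\le2K\varepsilon_N\quad\text{for all }N. \tag{3.4}
$$

Let $\Phi:B\to\mathbb R$ be bounded and 1-Lipschitz. By (3.2), (3.3) and (3.4),

$$
\limsup_{n\to\infty}\big|\mathbf E\Phi(S_n)-\mathbf E\Phi(S)\big|\le3K\varepsilon_N .
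$$

Letting $N\to\infty$ shows that $S_n\to S$ in law in $B$.

Finally, let $b\in B^*$. Since $\mathbf E\|\xi\|^r\le\|\sigma\|^r$, the variable $(\xi,b)$ is centered and square integrable. The scalar CLT for $(S_n,b)$ then identifies the law of $(S,b)$ as $N(0,\mathbf E(\xi,b)^2)$. $\square$

## 4. Concluding remarks.

**A. The compact operator step in [10].** Formula (3.9) of [10] bounds the $\overline p$-th moments of the normed sums of $\eta=U^{-1}\xi$, where $U$ is compact, by a constant times $\mathbf E\|\eta\|^{\overline p}$. Theorem 3.2 does not give this. It needs the function $x\mapsto|\eta(x)|_{\overline p}$ to lie in $L_{\vec p}$, which is not established there.

For general $\eta$ the bound is false. Take $X_1=\mathbb N$ with counting measure, $X_2=[0,1]$ and $\vec p=(1,2)$. Let

$$
\eta(j,t)=\theta\,\mathbf 1\{J=j\},\qquad \mathbf P(J=j)=cj^{-2},\qquad c=6/\pi^2,
$$

where $\theta$ is a symmetric random sign independent of $J$. Then $\|\eta\|=1$. By the scalar CLT and Fatou's lemma, however, the normed sums of $\eta$ satisfy

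$$
\liminf_{n\to\infty}\mathbf E\|S_n\|\ge\sqrt{2c/\pi}\,\sum_{j\ge1}j^{-1}=\infty .
$$

This field does not satisfy the hypothesis of Theorem 3.1, so the example affects only the argument in [10]. Section 3 closes that gap.

**B. Dependent summands.** To obtain convergence in law, Steps 1–3 use only (3.1) and the convergence of the finite-dimensional distributions of $S_n$.

Both hold if $\{\xi_k\}$ is a strictly stationary *ergodic* sequence of fields and, for every $x$, the $\xi_k(x)$ are martingale differences in $L_r(\Omega)$ with respect to one filtration. Inequality (3.1) follows from the bound $|\sum\zeta_k|_r^2\le(r-1)\sum|\zeta_k|_r^2$ for martingale differences, $r\ge2$ [12]. Normed sums of stationary ergodic square integrable martingale differences $\zeta_k$ converge in law to $N(0,\mathbf E\zeta_1^2)$ [2], and the Cramér–Wold device then gives (3.3).

Thus, for such sequences, $S_n$ converges in law in $L_{\vec p}$ whenever $\max(2,\overline p)\le r<\infty$ and $\sigma\in L_{\vec p}$. By (3.4) the limit is centered Gaussian.
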